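\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Gc}{G_{\mathrm{conv}}}

\begin{document}

\title[Local modifications of jittered sampling]{Sharp expected $L_2$-discrepancy bounds for local modifications of jittered sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jittered sampling uses $N=m^d$ congruent cubes. We ask how far its expected squared $L_2$-discrepancy can drop when $k$ of the cubes are redivided into $k$ measurable sets of equal volume. Xian and Xu obtained a drop of $\frac25\,3^{-d}N^{-3}$ with $k=2$. We prove three results for $m\ge d\ge2$. First, the drop never exceeds $\frac{2}{\pi^2}k\log k\cdot N^{-2-1/d}$, and this is asymptotically attained when $k\to\infty$, $\log k=o(d)$ and $d=o(m)$. Second, if $k=2$ or $d\le3$, the largest drop is asymptotic to $\frac{k-1}{6}N^{-2-1/d}$ as $m\to\infty$ with $d,k$ fixed. Third, we determine the largest drop up to absolute constants for all $2\le k\le N$, and show that convex sets attain this order.
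\end{abstract}

\maketitle

\section{Introduction}

The accuracy of a sampling method depends on how evenly its points cover the domain. Discrepancy measures this by comparing the proportion of points in a test set with the volume of that set.

\textbf{$L_2$-discrepancy.} For a set $P$ of $N$ points in $[0,1]^d$, put
\[
L_2^2(P)=\int_{[0,1]^d}\Big(\lambda([0,z))-\frac1N\#\big(P\cap[0,z)\big)\Big)^2dz,
\]
where $\lambda$ is Lebesgue measure. Deterministic constructions and applications to integration are treated in \cite{DP}.

A standard random construction is \textbf{stratified sampling}. Given a partition $\Omega$ of the cube into $N$ strata of equal volume, one draws an independent uniform point from each stratum. We call the resulting set $P_\Omega$. The grid $\Omega_|$ of $N=m^d$ congruent cells gives \textbf{jittered sampling}. Its star discrepancy is studied in \cite{PS,Doerr}, and Kirk and Pausinger \cite{KiP} showed that
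\begin{equation}\label{jit}
\E L_2^2(P_{\Omega_|})=\frac{1}{2^dN}\Big(1-\Big(1-\frac1{3m}\Big)^d\Big).
\end{equation}

Kiderlen and Pausinger \cite{KP} discovered that the grid is not optimal. They merged two cells at the corner $(1,\dots,1)$ and cut the union diagonally, which lowers \eqref{jit} by $\frac25\,3^{-d}N^{-3}$. Xian and Xu \cite{XX} let the angle of the cut vary and proved that the diagonal is the best choice. For $d=2$, it is also shown in \cite[Section 3]{KP} that moving the two triangles to another corner saves $(\frac1{15}+o(1))N^{-5/2}$, and that using them at a positive proportion of all positions saves an amount of order $N^{-3/2}$. Strata of unequal volume, which we do not consider, appear in \cite{PRS,XX2,Xu}.

The results of \cite{KP,XX} evaluate particular modifications of the grid. They leave open what the best modification of a given number of cells can achieve. Call an equivolume partition \textbf{$k$-local} if at least $N-k$ of its strata are grid cells. The other cells may lie anywhere, and the new strata need only be measurable. We assume $m\ge d\ge2$ throughout, as in \cite{XX}, and logarithms are natural.

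First, we prove that every $k$-local partition satisfies
\[
\E L_2^2(P_\Omega)\ \ge\ \E L_2^2(P_{\Omega_|})-\frac{2}{\pi^2}\cdot\frac{k\log k}{N^{2+1/d}}.
\]
A non-convex construction in high dimension shows that neither the logarithm nor the constant $2/\pi^2$ can be improved. Second, we solve the two-cell problem asymptotically. For every fixed $d$, as $m\to\infty$,
\[
\inf_{\Omega\ 2\text{-local}}\E L_2^2(P_\Omega)=\E L_2^2(P_{\Omega_|})-\frac{1+o(1)}{6N^{2+1/d}}.
\]
For $d\le3$ and any fixed $k$, the corresponding constant is $(k-1)/6$. Third, we find the order of the best improvement uniformly in $m,d,k$. It follows that, as $d\to\infty$, the proportion of cells that must be changed to lower \eqref{jit} by a small fixed percentage is $(\sqrt e/2+o(1))^d$.

Section \ref{prelim} contains the basic formulas and three partition models. Section \ref{main} states the results, Section \ref{proofs} proves them, and Section \ref{concl} concludes.

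\section{Preliminaries on stratified sampling and local partition models}\label{prelim}

\subsection{Stratified sampling}
Null sets are ignored, and $\|\cdot\|$ denotes an $L_2$ norm. From now on we reflect the cube by $x\mapsto\mathbf 1-x$, so that the test boxes are $(z,\mathbf 1]$. Put $\Pi(x)=\prod_jx_j$. The cells and their \textbf{weights} are
\[
Q_c=\prod_{j=1}^d\Big[\frac{c_j-1}m,\frac{c_j}m\Big],\qquad \Pi_c=\Pi(c/m),\qquad c\in\{1,\dots,m\}^d.
\]

Let $X,Y$ be independent uniform points of a set $A\subset[0,1]^d$ of positive volume. Let $q_A(z)=\Pb(X\in(z,\mathbf 1])$, and write $\wedge$ for the coordinatewise minimum. By Fubini's theorem,
\begin{equation}\label{TV}
\begin{aligned}
T(A)&:=\int q_A^2=\E\,\Pi(X\wedge Y),\\
V(A)&:=\int q_A(1-q_A)=\E\big[\Pi(X)-\Pi(X\wedge Y)\big].
\end{aligned}
\end{equation}
The functional $T$ is multiplicative over Cartesian products, and $T([a,a+s])=a+s/3$.

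For an equivolume partition the discrepancy function has mean zero. Adding variances gives $\E L_2^2(P_\Omega)=N^{-2}\sum_iV(\Omega_i)$, see \cite[Proposition 3]{KP}. Suppose that the cells $Q_c$, $c\in\mathcal C$, are replaced by $\Omega_1,\dots,\Omega_k$. We define the \textbf{gain} by
\begin{equation}\label{gain}
\begin{aligned}
g(\Omega)&:=N^{2+1/d}\big(\E L_2^2(P_{\Omega_|})-\E L_2^2(P_\Omega)\big)\\
&=m\Big(\sum_{c\in\mathcal C}V(Q_c)-\sum_{i\le k}V(\Omega_i)\Big)
=m\Big(\sum_{i\le k}T(\Omega_i)-\sum_{c\in\mathcal C}T(Q_c)\Big).
\end{aligned}
\end{equation}
Let $G(m,d,k)$ be the supremum of $g$ over all $k$-local partitions, and let $\Gc(m,d,k)$ be the supremum over those with convex strata. Both are nondecreasing in $k$.

If $A$ is divided into pieces $A_s$ of relative volumes $p_s$, then $q_A=\sum_sp_sq_{A_s}$. Hence
\begin{equation}\label{split}
V(A)-\sum_sp_sV(A_s)=\sum_sp_s\|q_{A_s}-q_A\|^2=\sum_{s<t}p_sp_t\|q_{A_s}-q_{A_t}\|^2.
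\end{equation}

We also need the marginal version of $V$. For independent uniform points $\xi,\eta$ of a bounded set $A\subset\mathbb R^n$, let $F_j$ be the distribution function of $\xi_j$, and put
\[
v_j(A)=\int_{\mathbb R}F_j(1-F_j)=\tfrac12\E|\xi_j-\eta_j|.
\]
A unit lattice cube has $v_j=\frac16$. Identity \eqref{split} also holds with $v_j,F_j$ in place of $V,q$.

\subsection{Local partition models}\label{models}

\textbf{Model one: strips.} For $k\le m$, take the row of $k$ cells
\[
\big[0,\tfrac1m\big]\times\big[1-\tfrac km,1\big]\times\big[1-\tfrac1m,1\big]^{d-2}
\]
and cut it into $k$ congruent boxes by hyperplanes perpendicular to the first axis. By \eqref{gain}, the gain is
\begin{equation}\label{strip}
\begin{aligned}
&\Big[\frac{3k-1}6\Big(1-\frac{2k}{3m}\Big)-\frac k3\Big(1-\frac{3k+1}{6m}\Big)\Big]\Big(1-\frac2{3m}\Big)^{d-2}\\
&\qquad=\frac{k-1}6\Big(1-\frac km\Big)\Big(1-\frac2{3m}\Big)^{d-2}.
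\end{aligned}
\end{equation}

The other two models are described at unit scale. A \textbf{pattern} is a partition of a union of $h$ unit lattice cubes in $[0,\infty)^n$ into sets $A_1,\dots,A_h$ of volume one. Its \textbf{value} is
\[
\gamma=\frac1h\sum_{i=1}^h\sum_{j=1}^n\Big(\frac16-v_j(A_i)\Big).
\]

\textbf{Model two: the cosine pattern.} Fix $h\ge2$ and $\ell\ge1$. Let $S=\bigcup_{i\le h}([0,1]^h+e_i)$, where the $e_i$ are the unit vectors. For $y=(y_{ib})\in[0,1]^{h\times\ell}$, put
\[
Z_i(y)=\sqrt{2/\ell}\,\sum_{b=1}^\ell\cos\pi y_{ib},\qquad
A_i=S\times\{y:Z_i(y)=\max_aZ_a(y)\}.
\]
By symmetry each $A_i$ has volume one, so this is a pattern in dimension $h+h\ell$. The rule of the largest score is borrowed from the standard simplex partition of Gaussian space, see \cite{IM}.

\textbf{Model three: the honeycomb pattern.} Fix a tiling of the plane by regular hexagons of area one, and a large integer $L$. Keep the hexagons contained in $[1,L-1]^2$. The rest of $[0,L]^2$ has integer area, and we cut it into pieces of area one by rays from the centre of the square. Call the resulting $L^2$ sets $A_i'$. Choose distinct points $a_i\in A_i'$, taking the centre when $A_i'$ is one of the hexagons.

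By a theorem of Aurenhammer, Hoffmann and Aronov \cite{AHA}, for any distinct points $a_i$ one can choose real numbers $\sigma_i$ so that the convex sets
\[
A_i=\{x\in[0,L]^2:|x-a_i|^2-\sigma_i\le|x-a_l|^2-\sigma_l\ \text{for all }l\}
\]
have any prescribed positive areas with sum $L^2$. We prescribe area one for each, and obtain a convex pattern. It exploits the classical advantage of hexagons over squares in quantization \cite{Gersho}.

\section{Expected $L_2$-discrepancy under local partitions}\label{main}

\subsection{A lower bound for all local partitions}

\begin{thm}\label{univ}
Let $m\ge d\ge2$, $N=m^d$ and $2\le k\le N$. Then $G(m,d,k)\le\frac2{\pi^2}k\log k$. That is, every $k$-local equivolume partition satisfies
\[
\E L_2^2(P_\Omega)\ge\frac{1}{2^dN}\Big(1-\Big(1-\frac1{3m}\Big)^d\Big)-\frac{2}{\pi^2}\cdot\frac{k\log k}{N^{2+1/d}}.
\]
\end{thm}

\begin{thm}\label{sharp}
If $k\to\infty$, $(\log k)/d\to0$ and $d/m\to0$, then
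\[
G(m,d,k)=\Big(\frac2{\pi^2}+o(1)\Big)k\log k.
\]
\end{thm}

\begin{rem}
Thus the gain per modified cell is unbounded in high dimension. By Theorem \ref{univ}, this cannot be achieved by modifying disjoint groups of cells of bounded size. The partitions used for Theorem \ref{sharp} are products of cosine patterns and are not convex.
\end{rem}

\subsection{Optimal partitions for two cells or in low dimension}

\begin{thm}\label{exact}
Fix $d,k\ge2$, and suppose that $k=2$ or $d(1-6e^{-2})\le1-\frac1k$. Then, as $m\to\infty$,
\[
G(m,d,k)=\frac{k-1}6+O_{d,k}(m^{-1/2}).
\]
The same holds for $\Gc$, and the strip model is asymptotically optimal.
\end{thm}

\begin{rem}
The hypothesis covers every $k$ when $d\le3$. It also covers $d=4$, $k\ge5$ and $d=5$, $k\ge17$. Some restriction is necessary, because Lemma \ref{values} and \eqref{place} below give fixed $d,k$ with $\liminf_mG(m,d,k)>(k-1)/6$.
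\end{rem}

\subsection{The order of the optimal gain}

Let $W(k)$ be the sum of the $k$ largest weights $\Pi_c$.

\begin{thm}\label{order}
There is an absolute constant $\kappa_0>0$ such that, for all $m\ge d\ge2$ and $2\le k\le m^d$,
\[
\kappa_0\min\{d,\log k\}\,W(k)\le\Gc(m,d,k)\le G(m,d,k)\le6\min\{d,\log k\}\,W(k).
\]
\end{thm}

\begin{cor}\label{threshold}
Fix $0<\beta<1$, and let $m\ge d\to\infty$ and $2\le k\le N$.
\begin{enumerate}
\item If $\beta<\sqrt e/2$ and $k\le\beta^dN$, then every $k$-local partition satisfies $\E L_2^2(P_\Omega)\ge(1-o(1))\,\E L_2^2(P_{\Omega_|})$.
\item If $\beta>\sqrt e/2$ and $k\ge\beta^dN$, then for large $d$ some convex $k$-local partition satisfies $\E L_2^2(P_\Omega)\le(1-\kappa_1)\,\E L_2^2(P_{\Omega_|})$. Here $\kappa_1>0$ is an absolute constant.
\end{enumerate}
\end{cor}

\begin{rem}
Since $\sqrt e/2=0.824\ldots$, an exponentially small proportion of the cells is enough in (2). The constants $\kappa_0,\kappa_1$ given by our proof are very small.
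\end{rem}

\subsection{Some examples}

\textbf{Example 1.} After reflection, the two cells used in \cite{XX} form the box $U=[0,\frac2m]\times[0,\frac1m]^{d-1}$, and the best cut found there has gain $\frac25m(3m)^{-d}$. Any equivolume division of $U$ has $T(\Omega_1)+T(\Omega_2)\le4T(U)=8(3m)^{-d}$, while the grid has $5(3m)^{-d}$. So at this position no change of shape can multiply the gain of \cite{XX} by more than $15/2$.

\textbf{Example 2.} Let $d=2$ and $k=2$. The two triangles of \cite{KP}, in their best position, have gain $\frac1{15}-\frac4{45m}$. The strip model has gain $\frac16-\frac1{3m}$.

\textbf{Example 3.} Let $d=3$, $m=10$ and $k=2$. The strip model has gain $0.124\ldots$, which is $840$ times that of \cite{XX}. By Theorem \ref{univ}, no $2$-local partition has gain above $0.281$.

\section{Proofs}\label{proofs}

The main tool compares $L_2$-discrepancy with entropy, for all coordinate projections at once. For a random vector $\xi\in[0,1]^d$ and $J\subset\{1,\dots,d\}$, put
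\[
\omega_J^2=\int_{[0,1]^J}\Big(\Pb(\xi_j\le z_j\text{ for all }j\in J)-\prod_{j\in J}z_j\Big)^2dz,\qquad\omega_\emptyset=0.
\]

\begin{lma}\label{entropy}
If $\xi$ has a bounded density $\rho$, there are $\tau_1,\dots,\tau_d\ge0$ such that
\[
\sum_{j=1}^d\tau_j\le\frac2{\pi^2}\int\rho\log\rho
\qquad\text{and}\qquad
\omega_J^2\le\sum_{j\in J}\tau_j\quad\text{for every }J.
\]
\end{lma}

In dimension one this is the known quadratic transport inequality for the uniform law. The conditioning in Step two below is the method of Marton and Talagrand, see \cite{Tal}. The additional point is Step three, which passes to multivariate distribution functions without loss in the constant.

\begin{lma}\label{values}
\begin{enumerate}
\item As $h\to\infty$, with $\ell$ large enough in terms of $h$, the cosine pattern has value at least $(\frac2{\pi^2}-o(1))\log h$.
\item For large $L$, the honeycomb pattern has positive value.
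\end{enumerate}
\end{lma}

\subsection{Proof of Lemma \ref{entropy}}

\textbf{Step one.} Let $f$ be a density on $[0,1]$ with distribution function $F$, and put $b_n=\int_0^1f(t)\cos n\pi t\,dt$. We write $t$ also for the identity function. Integration by parts and Parseval's identity for the sine system give
\begin{equation}\label{parseval}
\|F-t\|^2=\frac2{\pi^2}\sum_{n\ge1}\frac{b_n^2}{n^2}.
\end{equation}
The first Lebedev--Milin inequality \cite[Section 5.1]{Duren} states that a polynomial $\psi(z)=\sum_{n\ge1}\alpha_nz^n$ satisfies
\[
\frac1{2\pi}\int_0^{2\pi}\big|e^{\psi(e^{i\theta})}\big|^2d\theta\le\exp\sum_nn|\alpha_n|^2.
\]
So $\phi(t)=2\sum_{n\le M}(b_n/n)\cos n\pi t$ satisfies $\log\int_0^1e^\phi\le\sum_{n\le M}b_n^2/n$. By Jensen's inequality,
\[
\int f\log f\ge\int f\phi-\log\int e^\phi\ge\sum_{n\le M}\frac{b_n^2}n.
\]
Letting $M\to\infty$, we obtain $\|F-t\|^2\le\frac2{\pi^2}\int f\log f$.

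\textbf{Step two.} Let $\Phi_j$ be the conditional distribution function of $\xi_j$ given $\xi_1,\dots,\xi_{j-1}$, and put $\tau_j=\E\|\Phi_j-t\|^2$. The density $\rho$ is the product of the conditional densities. Applying Step one to each of them and adding the expectations gives the first assertion.

\textbf{Step three.} Let $n=\max J$ and $J'=J\setminus\{n\}$. It suffices to prove $\omega_J^2\le\omega_{J'}^2+\tau_n$. For $J'=\emptyset$ this is Jensen's inequality.

Otherwise fix $z\in[0,1]^{J'}$, and let $B$ be the event that $\xi_j\le z_j$ for all $j\in J'$. Put
\[
a=\Pb(B),\qquad p=\prod_{j\in J'}z_j,\qquad u=a-p.
\]
Let $F$ be the distribution function of $\xi_n$ given $B$, with $F=t$ if $a=0$, and put $s=\|F-t\|$. The event $B$ depends only on $\xi_1,\dots,\xi_{n-1}$, so Jensen's inequality gives $as^2\le\tau_n$. The integral over the last variable in $\omega_J^2$ is
\begin{equation}\label{last}
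\|aF-pt\|^2=a^2s^2+2au\langle F-t,t\rangle+\tfrac13u^2.
\end{equation}

We need a one-sided improvement of the Cauchy--Schwarz bound $|\langle F-t,t\rangle|\le s/\sqrt3$. Let $\zeta$ have distribution function $F$, so that $U=F(\zeta)$ is uniform. Since $\int_0^1(F-t)^2\,d(F-t)=0$, we have $\E(U-\zeta)^2=s^2$. Therefore
\[
2\langle F-t,t\rangle=\E U^2-\E\zeta^2=2\E[U(U-\zeta)]-s^2\le\frac{2s}{\sqrt3}-s^2.
\]
Use this bound when $u\ge0$. When $u<0$, use Cauchy--Schwarz and $a<p$. In both cases \eqref{last} is at most
\[
aps^2+\frac2{\sqrt3}\,a|u|s+\frac13u^2\le aps^2+\frac12a^2s^2+u^2\le\Big(p+\frac12\Big)\tau_n+u^2.
\]
Now integrate over $z$. Since $\int u^2=\omega_{J'}^2$ and $\int p\le\frac12$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{values}}

(1) In each of the first $h$ coordinates, a uniform point of $A_i$ is uniform on $[1,2]$ with probability $1/h$, and uniform on $[0,1]$ otherwise. This gives $v_j(A_i)=\frac16+\frac2{3h}(1-\frac1h)$. These coordinates together contribute at least $-\frac23$ to $\gamma$.

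Put $M=\E\max_aZ_a(y)$ for uniform $y$. By symmetry, $Z_i$ has mean $M$ on $A_i$, so $\cos\pi y_{ib}$ has mean $M/\sqrt{2\ell}$ there. Let $j$ be the index of the coordinate $y_{ib}$, and let $F^{(a)}$ be its distribution function on $A_a$. The average of the $F^{(a)}$ is $t$. By \eqref{split} and \eqref{parseval},
\[
\sum_a\Big(\frac16-v_j(A_a)\Big)=\sum_a\|F^{(a)}-t\|^2\ge\|F^{(i)}-t\|^2\ge\frac{M^2}{\pi^2\ell}.
\]
There are $h\ell$ such coordinates, so $\gamma\ge M^2/\pi^2-\frac23$.

The $Z_a$ are independent with mean zero and variance one. As $\ell\to\infty$, the central limit theorem and uniform integrability show that $M$ tends to the expected maximum of $h$ independent standard normal variables. This is $(1+o(1))\sqrt{2\log h}$, which proves (1).

(2) For any real $a$, the Cauchy--Schwarz inequality gives
\[
v_j(A)=\E\big[(\xi_j-a)(2F_j(\xi_j)-1)\big]\le\sqrt{\E(\xi_j-a)^2/3}\le\tfrac1{12}+\E(\xi_j-a)^2.
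\]
It is therefore enough to show that $\sum_i\int_{A_i}|x-a_i|^2dx<L^2/6$. The sets $A_i$ minimize $|x-a_i|^2-\sigma_i$ pointwise and have the same areas as the $A_i'$. So this sum is at most $\sum_i\int_{A_i'}|x-a_i|^2dx$.

Each hexagon contributes $5/(18\sqrt3)<\frac16$. The remaining region contains the boundary frame of width $1$ and lies in the frame of width $3$, so it has $O(L)$ pieces. A sector which cuts a length $s$ from the boundary of the square meets the frame of width $1$ in area $s(1-1/L)$. Hence each piece has $s\le2$ and bounded diameter. The total is at most $5L^2/(18\sqrt3)+O(L)$, which proves (2). \qed

\subsection{Proof of Theorem \ref{univ}}

Put $A_{ic}=\Omega_i\cap Q_c$ and $p_{ic}=N\lambda(A_{ic})$ for $i\le k$ and $c\in\mathcal C$. The matrix $(p_{ic})$ is doubly stochastic, and terms with $p_{ic}=0$ are omitted below. Applying \eqref{split} to the new strata and to the old cells gives
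\begin{equation}\label{refine}
g(\Omega)\le m\sum_{i,c}p_{ic}\|q_{A_{ic}}-q_{Q_c}\|^2.
\end{equation}

Let $X$ be uniform on $A_{ic}$, and apply Lemma \ref{entropy} to $\xi=c-mX$. Here $\int\rho\log\rho=\log(1/p_{ic})$. Both $q_{A_{ic}}(z)$ and $q_{Q_c}(z)$ vanish if some $z_j>c_j/m$. Divide the remaining $z$ according to the set $J=\{j:z_j>(c_j-1)/m\}$. This gives
\[
\|q_{A_{ic}}-q_{Q_c}\|^2=\sum_J\frac{\omega_J^2}{m^{|J|}}\prod_{l\notin J}\frac{c_l-1}m
\le\frac1m\sum_j\tau_j\prod_{l\ne j}\frac{c_l}m\le\frac2{\pi^2m}\log\frac1{p_{ic}}.
\]
Since $\sum_ip_{ic}\log(1/p_{ic})\le\log k$ for each of the $k$ cells, \eqref{refine} proves the theorem. \qed

\subsection{Proof of Theorem \ref{sharp}}

Fix a pattern with $h$ cubes, dimension $n$ and value $\gamma>0$. Implied constants may depend on the pattern. For large $m$, place it in $[0,1]^n$ by $\xi\mapsto\mathbf 1-\xi/m$. The image of a set $A$ has
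\[
T=\E\prod_j\Big(1-\frac{\max(\xi_j,\eta_j)}m\Big)=1-\frac1m\sum_j\big(\E\xi_j+v_j(A)\big)+O(m^{-2}).
\]
Let $t_1$ and $t_0$ be the averages of $T$ over the $h$ new sets and over the $h$ cubes. The terms $\E\xi_j$ have the same average in both cases, so
\begin{equation}\label{place}
t_1-t_0=\frac\gamma m+O(m^{-2}),\qquad t_0=1-O(m^{-1}).
\end{equation}

Choose $r$ with $h^{r+1}\le k<h^{r+2}$, and put $s=\lfloor k/h^r\rfloor<h^2$. Then $(1-\frac1h)k\le sh^r\le k$. Eventually $rn<d$, because $\log k=o(d)$. Form the Cartesian product of $r$ copies of the placed pattern, the top $s$ grid intervals in one further coordinate, and the top grid interval in each remaining coordinate. This redivides $sh^r$ cells. By multiplicativity of $T$ and \eqref{place}, its gain is
\[
m\,sh^r(t_1^r-t_0^r)\big(1-O(d/m)\big)\ge sh^r\,r\gamma\big(1-O(d/m)\big).
\]
Hence $\liminf G(m,d,k)/(k\log k)\ge(1-\frac1h)\gamma/\log h$. Lemma \ref{values}(1) and Theorem \ref{univ} finish the proof. \qed

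\subsection{Proof of Theorem \ref{exact}}

The lower bound on the gain is \eqref{strip}. For the upper bound we keep the notation $A_{ic},p_{ic}$, and implied constants depend only on $d,k$. We may assume $g(\Omega)\ge0$. Then $V(\Omega_i)\le\sum_{c\in\mathcal C}V(Q_c)=O(1/m)$.

\textbf{Step one: linearization.} The cells may be far apart, so we first close the gaps between them. Let $E_j$ be the projection of their union onto the $j$th axis, and put $x_j^*=m\lambda([0,x_j]\cap E_j)$. On each cell, $x\mapsto x^*$ is a dilation by $m$ followed by a translation. The images of the cells are distinct unit lattice cubes in $[0,k]^d$. In particular each $\Omega_i^*$ has volume one. Also $(x_j^*-y_j^*)_+\le m(x_j-y_j)_+$.

Write $\partial_j\Pi=\Pi+R_j$, where $R_j(x)=(1-x_j)\prod_{l\ne j}x_l$, and put $R_{jc}=R_j(c/m)$. Expanding $\prod_j(x_j+(1-x_j))$ shows that
\begin{equation}\label{unity}
\Pi_c+\sum_jR_{jc}\le1.
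\end{equation}
For $A\subset Q_c$, Taylor's formula in \eqref{TV} gives
\begin{equation}\label{taylor}
mV(A)=\sum_j(\Pi_c+R_{jc})\,v_j(A^*)+O(1/m).
\end{equation}

We claim that, for each $i$,
\begin{equation}\label{linear}
mV(\Omega_i)\ge\sum_cp_{ic}\sum_j\big(\Pi_c\,v_j(\Omega_i^*)+R_{jc}\,v_j(A_{ic}^*)\big)-O(m^{-1/2}).
\end{equation}
Let $X,Y$ be independent and uniform on $\Omega_i$, and put $\mu=\E\Pi(X)$. Since $\Pi(X\wedge Y)\le\min\{\Pi(X),\Pi(Y)\}$, we have
\begin{equation}\label{conc}
\E|\Pi(X)-\mu|\le2V(\Omega_i),\qquad\text{and hence}\qquad\sum_cp_{ic}|\Pi_c-\mu|=O(1/m).
\end{equation}
If $\mu\le m^{-1/2}$, the terms of \eqref{linear} containing $\Pi_c$ add up to $O(m^{-1/2})$. The claim then follows from \eqref{split} and \eqref{taylor}.

Suppose that $\mu>m^{-1/2}$. From $\Pi(X)-\Pi(X\wedge Y)\ge\Pi(X)(X_j-Y_j)_+$ and \eqref{conc} we get $\mu\,\E(X_j-Y_j)_+\le3V(\Omega_i)$. Thus $\E|X_j-Y_j|=O(m^{-1/2})$ for all $j$. Since $R_j$ is Lipschitz, its mean $r_j=\E R_j(X)$ satisfies
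\[
\E|R_j(X)-r_j|=O(m^{-1/2}),\qquad\sum_cp_{ic}|R_{jc}-r_j|=O(m^{-1/2}).
\]
Now $X\wedge Y\le X-(X^*-Y^*)_+/m$ coordinatewise, and $X^*-Y^*$ is bounded. Monotonicity of $\Pi$ and Taylor's formula give
\[
mV(\Omega_i)\ge\sum_j\E\big[\partial_j\Pi(X)(X_j^*-Y_j^*)_+\big]-O(1/m)
=\sum_j(\mu+r_j)\,v_j(\Omega_i^*)+O(m^{-1/2}).
\]
In the terms containing $r_j$, use $v_j(\Omega_i^*)\ge\sum_cp_{ic}v_j(A_{ic}^*)$. Replacing $\mu,r_j$ by $\Pi_c,R_{jc}$ then proves \eqref{linear}.

\textbf{Step two: the terms containing $R_{jc}$.} Each marginal of $A_{ic}^*$ has density at most $1/p_{ic}$. Its distribution function $F$ therefore satisfies
\[
\int F(1-F)\,dt\ge p_{ic}\int F(1-F)\,dF=p_{ic}/6.
\]
Hence $\sum_ip_{ic}v_j(A_{ic}^*)\ge\frac1{6k}$. By \eqref{gain}, \eqref{taylor} and \eqref{linear},
\[
g(\Omega)\le\frac{k-1}{6k}\sum_{c,j}R_{jc}+\Sigma+O(m^{-1/2}),\qquad
\Sigma=\sum_{i,c}p_{ic}\Pi_c\Big(\frac d6-\sum_jv_j(\Omega_i^*)\Big).
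\]
In view of \eqref{unity}, it remains to prove that
\begin{equation}\label{goal}
\Sigma\le\frac{k-1}{6k}\sum_c\Pi_c+O(1/m).
\end{equation}

\textbf{Step three: low dimension.} We use the familiar maximum entropy bound for the mean difference. Let $\xi$ be uniform on $\Omega_i^*$, with marginal densities $f_j$ and entropies $H_j=-\int f_j\log f_j$. Since $F_j(\xi_j)$ is uniform, Jensen's inequality gives
\[
v_j(\Omega_i^*)\ge\E\,\frac{F_j(\xi_j)(1-F_j(\xi_j))}{f_j(\xi_j)}\ge e^{H_j-2}.
\]
By subadditivity of entropy, $\sum_jH_j\ge\log\lambda(\Omega_i^*)=0$. So $\sum_jv_j(\Omega_i^*)\ge de^{-2}$, and $\Sigma\le d(\frac16-e^{-2})\sum_c\Pi_c$. This proves \eqref{goal} when $d(1-6e^{-2})\le1-\frac1k$.

\textbf{Step four: two cells.} Now each row and column of $(p_{ic})$ has entries $p$ and $1-p$. We may assume $0<p<1$, since otherwise $\Omega$ is the grid. Take a coordinate in which the two cells differ. In it, the two pieces of $\Omega_i^*$ project into intervals $I,I'$ with disjoint interiors, say with $I$ on the left. By the density bound of Step two, their distribution functions $F,\widetilde F$ satisfy
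\[
\|F-\widetilde F\|^2\ge\int_IF^2+\int_{I'}(1-\widetilde F)^2\ge\frac p3+\frac{1-p}3=\frac13.
\]
Thus \eqref{split} gives $\sum_jv_j(\Omega_i^*)\ge\sum_{c,j}p_{ic}v_j(A_{ic}^*)+\frac13p(1-p)$. By \eqref{conc}, for each $i$ we may replace $\Pi_c$ by $\mu$, apply this inequality, and replace $\mu$ by $\Pi_c$ again. We obtain
\[
\Sigma\le\sum_c\Pi_c\Big[\sum_{i,j}p_{ic}\Big(\frac16-v_j(A_{ic}^*)\Big)-\frac{p(1-p)}3\Big]+O(1/m).
\]
By \eqref{split} and Lemma \ref{entropy} for singletons $J$, the inner sum is at most $\frac2{\pi^2}H$, where $H=-p\log p-(1-p)\log(1-p)$. Put $s=\sqrt{p(1-p)}$. The inequality $\log(1/x)\le(1-x)/\sqrt x$ on $(0,1]$ gives $H\le\sqrt2\,s$. So the bracket is at most
\[
\frac{2\sqrt2}{\pi^2}\,s-\frac{s^2}3\le\frac6{\pi^4}<\frac1{12}.
\]
This proves \eqref{goal} for $k=2$ and every $d$. \qed

\subsection{Proof of Theorem \ref{order}}

We use repeatedly that the $n$ largest numbers in $\{1,\dots,m\}$ have sum at least $nm/2$.

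\textbf{Step one: the upper bound.} We have
\[
V(Q_c)=\prod_j\frac{c_j-1/2}m-\prod_j\frac{c_j-2/3}m\le\frac1{6m}\sum_j\prod_{l\ne j}\frac{c_l}m.
\]
Fix $j$, and slide the cells of $\mathcal C$ to the top positions of their lines in direction $j$. The new cells have total weight at least $\frac12\sum_{c\in\mathcal C}\prod_{l\ne j}(c_l/m)$, and at most $W(k)$. By \eqref{gain}, $G\le\frac d3W(k)$.

If $\log k\le d$, then $k\le3^d$. For $m\ge3$ there are $3^d$ cells of weight at least $(1-2/m)^m\ge\frac1{27}$, and for $m=d=2$ all weights are at least $\frac14$. Hence $k\le27W(k)$, and Theorem \ref{univ} gives $G\le6W(k)\log k$.

\textbf{Step two: one planar block.} Fix $L$ as in Lemma \ref{values}(2). For the honeycomb pattern put $\gamma_j=\sum_i(\frac16-v_j(A_i))$, so that $\gamma_1+\gamma_2>0$. Place the pattern in a grid square $\frac1m((u_1,u_2)+[0,L]^2)\subset[0,1]^2$. The image of a set has
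\[
m^2T=\E\big[(u_1+\xi_1\wedge\eta_1)(u_2+\xi_2\wedge\eta_2)\big].
\]
So $m^2\sum T$ exceeds its grid value by at least $u_2\gamma_1+u_1\gamma_2-L^4$. For the better of the pattern and its mirror image in the diagonal, the excess is at least $\frac12(\gamma_1+\gamma_2)(u_1+u_2)-L^4$. The grid value is at most $L^2m(u_1+L)$. Hence there are absolute constants $u_0\ge L$ and $\kappa>0$ with the following property. Whenever $u_1,u_2\ge u_0$, the square has a convex equal-area partition which multiplies $\sum T$ by at least $1+\kappa/m$.

\textbf{Step three: small parameters.} Put $b=u_0+L$. Only finitely many triples $(m,d,k)$ have $m<8b^2$, and for each of them $\Gc>0$ by \cite[Theorem 1]{KP}, whose construction is $2$-local. If $m\ge8b^2$ and $k<L^2$, then $W(k)\log k$ is bounded, while \eqref{strip} with two cells gives $\Gc\ge\frac1{54}$. So we may assume $m\ge8b^2$ and $k\ge L^2$.

\textbf{Step four: choosing the blocks.} Let $\mathcal S$ be a set of $k$ cells of total weight $W(k)$. It meets each coordinate line in a top segment. Call $c\in\mathcal S$ \emph{good} if $\sum_j1/c_j\le8$ and $c_j\ge b$ for all $j$.

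Choose $c\in\mathcal S$ with probability proportional to $\Pi_c$, and condition on its line in direction $j$. The conditional mean of $1/c_j$ is at most $2/m$. The conditional probability of $c_j<b$ is at most $2b^2/m^2$, because a segment containing such a cell has at least $m/2$ elements. Since $d\le m$, Markov's inequality and a union bound show that $c$ is good with probability at least $\frac12$. So the good cells have total weight at least $W(k)/2$.

Put $r=\min\{\lfloor d/2\rfloor,\lfloor\log k/\log L^2\rfloor\}\ge1$ and $B=L^{2r}\le k$. In each of the first $2r$ coordinates, group the indices into runs of length $L$, starting from $m$ and discarding an incomplete run. This groups cells into disjoint blocks of $B$ cells, and every good cell $c$ lies in a block. Since $L/c_j\le\frac12$, each cell $c'$ of that block satisfies
\[
T(Q_{c'})\ge\Pi_c\prod_j(1-L/c_j)\ge e^{-16L}\Pi_c.
\]

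Define the \emph{height} of a block containing good cells as the largest weight of those cells. Select the $n=\lfloor k/B\rfloor$ highest blocks, or all of them if there are fewer. There are at most $2nB$ good cells, and at most $B$ in each block. Their total weight is thus at most $2B$ times the sum of the selected heights. It follows that the cells of the selected blocks have $\sum T\ge e^{-16L}W(k)/4$.

Each selected block is a product of grid intervals and of $r$ squares to which Step two applies. The product partition is convex and multiplies $\sum T$ by at least $(1+\kappa/m)^r\ge1+\kappa r/m$. At most $k$ cells are changed, so
\[
\Gc(m,d,k)\ge\tfrac14\kappa e^{-16L}\,r\,W(k).
\]
Finally, $r$ is at least an absolute constant times $\min\{d,\log k\}$. \qed

\subsection{Proof of Corollary \ref{threshold}}

Since $m\ge d$, the total weight $W(N)=(\frac{m+1}2)^d$ lies between $2^{-d}N$ and $e2^{-d}N$. By \eqref{jit}, $N^{2+1/d}\,\E L_2^2(P_{\Omega_|})$ is comparable to $dW(N)$. By Theorem \ref{order}, the best relative improvement, with or without convexity, is therefore within absolute constants of
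\[
\min\Big\{1,\frac{\log k}d\Big\}\cdot\frac{W(k)}{W(N)}.
\]

Choose a cell with probability $\Pi_c/W(N)$. The variables $\log(c_j/m)$ are independent, have bounded variance, and have means tending to $\int_0^12x\log x\,dx=-\frac12$. Fix $\varepsilon>0$. By Chebyshev's inequality, all but $o(1)$ of the probability lies on cells whose individual probabilities are between $e^{-\varepsilon d}$ and $e^{\varepsilon d}$ times $(2/\sqrt e)^d/N$. Taking $\varepsilon$ small, we get $W(k)/W(N)\to0$ in case (1) and $W(k)/W(N)\to1$ in case (2). In case (2) we also have $\log k\ge d\log(\beta m)\ge d$ for large $d$. \qed

\section{Conclusion}\label{concl}

For $m\ge d\ge2$, we have determined up to absolute constants how much an equivolume redivision of $k$ cells can improve jittered sampling. In units of $N^{-2-1/d}$, the best improvement tends to $(k-1)/6$ for fixed $d,k$ with $k=2$ or $d\le3$. It never exceeds $\frac2{\pi^2}k\log k$, and is asymptotic to this bound when $k\to\infty$, $\log k=o(d)$ and $d=o(m)$. We do not know exactly for which pairs $(d,k)$ strips are asymptotically optimal, or whether convex strata can attain the constant $2/\pi^2$.

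\begin{thebibliography}{99}

\bibitem{AHA} F. Aurenhammer, F. Hoffmann and B. Aronov, Minkowski-type theorems and least-squares clustering, \emph{Algorithmica} 20 (1998), 61--76.

\bibitem{DP} J. Dick and F. Pillichshammer, \emph{Digital Nets and Sequences}, Cambridge University Press, 2010.

\bibitem{Doerr} B. Doerr, A sharp discrepancy bound for jittered sampling, \emph{Math. Comp.} 91 (2022), 1871--1892.

\bibitem{Duren} P. L. Duren, \emph{Univalent Functions}, Springer, 1983.

\bibitem{Gersho} A. Gersho, Asymptotically optimal block quantization, \emph{IEEE Trans. Inform. Theory} 25 (1979), 373--380.

\bibitem{IM} M. Isaksson and E. Mossel, Maximally stable Gaussian partitions with discrete applications, \emph{Israel J. Math.} 189 (2012), 347--396.

\bibitem{KP} M. Kiderlen and F. Pausinger, On a partition with a lower expected $\mathcal L_2$-discrepancy than classical jittered sampling, \emph{J. Complexity} 70 (2022), 101616. Numbering as in arXiv:2106.01937.

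\bibitem{KiP} N. Kirk and F. Pausinger, On the expected $\mathcal L_2$-discrepancy of jittered sampling, arXiv:2208.08924.

\bibitem{PRS} F. Pausinger, M. Rachh and S. Steinerberger, Optimal jittered sampling for two points in the unit square, arXiv:1704.05535.

\bibitem{PS} F. Pausinger and S. Steinerberger, On the discrepancy of jittered sampling, \emph{J. Complexity} 33 (2016), 199--216.

\bibitem{Tal} M. Talagrand, Transportation cost for Gaussian and other product measures, \emph{Geom. Funct. Anal.} 6 (1996), 587--600.

\bibitem{XX} J. Xian and X. Xu, Expected $L_2$-discrepancy bound for a class of new stratified sampling models, arXiv:2204.08752.

\bibitem{XX2} J. Xian and X. Xu, Improved expected $L_2$-discrepancy formulas on jittered sampling, arXiv:2211.07862.

\bibitem{Xu} X. Xu, The partition principle revisited: non-equal volume designs achieve minimal expected star discrepancy, arXiv:2603.00202.

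\end{thebibliography}

\end{document}
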